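# A Power-Saving Bound on the Number of Extreme Points in the Bi-Criteria Minimum-Cost Spanning Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that there is an absolute constant $\varepsilon>0$ such that every bi-criteria minimum-cost spanning tree problem on a connected simple graph with $n$ vertices and $m$ edges has $O(mn^{1/3-\varepsilon})$ extreme nondominated points. The costs are arbitrary real numbers. The same bound holds for the breakpoints of a parametric minimum spanning tree problem with one linear parameter. The previous bound, $O(mn^{1/3})$, was proved by Dey in 1998 for all matroids, and it is tight for them. Thus spanning trees have polynomially fewer extreme points than bases of general matroids in the worst case. The proof is by contradiction and gives no explicit value of $\varepsilon$.

## 1 Introduction

An exact algorithm in multi-criteria optimization lists a whole family of solutions. Its cost therefore depends on two quantities: the time spent per solution, and the number of solutions.

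For spanning trees, each quantity has its own line of research. On the first, Okamoto & Uno [13] showed that the trees minimizing some convex combination of the criteria can be enumerated with polynomial delay and in polynomial space. For two criteria there are specialized algorithms by Fernández-Baca, Slutzki & Eppstein [8], by Agarwal, Eppstein, Guibas & Henzinger [1], and by Bachtler, Fritz & Ruzika [3].

The second quantity is not understood even for two criteria. Gusfield [9] bounded the number of extreme points by $O(mn^{1/2})$, and Dey [5] improved this to $O(mn^{1/3})$, the best bound recorded in the survey [12]. Eppstein [7] gave a lower bound of $\Omega(m\log n)$. He also found an obstruction to improving Dey's bound: some matroids of rank $n$ on $m$ elements have $\Omega(mn^{1/3})$ extreme points [6]. Hence no argument that uses only the matroid property can do better.

This work passes that obstruction. We prove the bound $O(mn^{1/3-\varepsilon})$ for connected simple graphs, with an absolute but non-explicit $\varepsilon>0$. When the costs are in general position, this also bounds the output size of the algorithm of Okamoto & Uno for two criteria.

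The proof has a graph-theoretic part and a geometric part. First, we show that the edges of a graph are *intermittent*. However the parameter line is cut into $w\le m$ intervals, an average edge takes part in exchanges in only $m^{o(1)}w^{14/15}$ of them. Second, we show that intermittent instances cannot come within a factor $m^{o(1)}$ of $m^{4/3}$ exchanges.

The geometric part starts from Dey's crossing argument. Its use of entropy across scales is in the spirit of Hochman's inverse theorem [10], and the underlying phenomenon is related to Bourgain's discretized ring theorem [4]. Neither theorem is invoked. As far as we know, a non-quantitative power saving for halving lines, which correspond to uniform matroids, has been announced in [14]. We have not consulted that text and use no result from it.

Section 2 introduces the problem and a geometric model. Section 3 develops two existing methods, neither of which suffices alone. Section 4 combines them to obtain the bound for sparse graphs. Section 5 extends it to all densities, and Section 6 lists open questions.

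## 2 Preliminaries

We study the output size of the following problem.

> **Problem: BC-MCST**
> **Input:** a connected undirected graph $G$ and two real edge-cost functions $c_1,c_2$.
> **Enumerate:** the *extreme points*, that is, the vertices of $\mathrm{conv}\{(c_1(T),c_2(T)) : T \text{ a spanning tree}\}+\mathbb R^2_+$.

Write $w_e(\theta)=(1-\theta)c_1(e)+\theta c_2(e)=y_e+\theta x_e$. We call $\theta\in\mathbb R$ the *time*, and identify the edge $e$ with the point $(x_e,y_e)$. Two points *tie* when their weights are equal. The points are in *general position* if the $x_e$ are distinct and distinct pairs tie at distinct times.

Each extreme point is the unique optimal cost vector at some time. After a small perturbation, the optimal trees at these times are still distinct. So we assume general position and count the changes of the minimum spanning tree. Graphs may have parallel edges unless they are called simple.

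A *token system* consists of $m$ points in general position, some of which carry one token each. As time increases, a token may *move* from $e$ to an unoccupied point $f$ when $e$ and $f$ tie, provided that $x_f<x_e$. The move is drawn as the segment $ef$. Placing tokens on the edges of the minimum spanning tree gives a token system whose moves are the changes of the tree.

Cutting the time axis at finitely many times without ties gives *windows*. A point is *active* in a window if it is an end of a move in that window. A *path* is the history of one token during a time interval. A *run* in a point set $D$ is a maximal path that stays in $D$.

The weight of a token is a concave function of time, and a path is drawn as a convex polygonal curve. We use two consequences.

- **(F1)** A path crosses a line at most twice.
- **(F2)** Suppose a path visits $e,f\in D$ during a window $W$, and each of $e,f$ ties with at most $s$ points of $D$ in $W$. Then their ranks by weight in $D$ differ by at most $2s+1$ throughout $W$.

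For (F2), concavity implies that $e$ and $f$ tie in $W$, and at that time their ranks are adjacent. All logarithms have base two.

## 3 What the Existing Approaches Give

### 3.1 Crossing Number Method

The first lemma is Dey's argument [5], in the form we need.

**Lemma 1.** *Consider $R$ paths in a set of $N$ points, where paths of the same token are disjoint in time. In the drawing of their moves, the number of crossings plus the sum of the squared degrees is $O((N+R)^2)$. Moreover, $O((N'(N+R))^{2/3})$ of these moves have both ends in a given subset of $N'$ points.*

*Proof.* Let two paths be the graphs of convex functions $f,g$, with $z$ common points. Apart from ends of the paths, each common point is a sign change of $f-g$. This includes a shared vertex, because the two tokens occupy it at different times.

Put $F(\theta)=\min_x(f(x)+\theta x)$, and define $G$ from $g$ in the same way. During the lifetimes of the paths, these are the weights of the tokens. Between consecutive common points choose $x_i$ maximizing $|f-g|$. There $f$ and $g$ have a common subgradient $-\theta_i$, so $F(\theta_i)-G(\theta_i)=f(x_i)-g(x_i)$. The $\theta_i$ are monotone, and hence $F-G$ has at least $z-O(1)$ sign changes.

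Before and after the lifetime of either path, $F-G$ is convex or concave, which accounts for $O(1)$ sign changes. Every other sign change is a tie between the two occupied points, and a tie serves only one pair of paths. So all pairs of paths together have $O(N^2+R^2)$ common points. This gives the first claim.

The second claim follows from the crossing lemma [2]: a simple graph with $N'$ vertices, drawn with $X$ crossings, has $O(N'+N'^{2/3}X^{1/3})$ edges. □

In particular, a token system has $O(m^{4/3})$ moves.

**Lemma 2.** *For $1\le u\le\sqrt m$, the points can be partitioned into $O(u^2)$ parts of at most $m/u^2$ points each, so that $O(mu)$ moves join different parts.*

*Proof.* Pach, Shahrokhi & Szegedy [15] showed that a graph drawn with $X$ crossings can be split into two parts, each with at most two thirds of the vertices, by deleting $O\big((X+\sum_v\deg(v)^2)^{1/2}\big)$ edges. Split repeatedly until all pieces are small enough.

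The pieces whose sizes lie in $((2/3)^{i+1}m,(2/3)^im]$ are disjoint. By Lemma 1 and the Cauchy–Schwarz inequality, splitting them costs $O((3/2)^{i/2}m)$ moves. These costs sum to $O(mu)$. Finally, merge pieces as long as the size limit permits. □

The next lemma says that few moves are possible if each point uses only a few windows.

**Lemma 3.** *For $1\le M\le m^{1/10}$, time can be cut into $O(M^3)$ windows with the following property. If each point marks at most $3M^{1/4}$ windows, then $O(m^{4/3}M^{-1/6})$ moves occur in a window marked by both of their ends.*

*Proof.* Apply Lemma 2 with $u=M$. Choose the windows so that each contains $O(m/M^2)$ of the $O(mM)$ moves between parts. For each part, merge consecutive windows into a period until at least $m/M^2$ moves have entered the part, and then start a new period. There are $O(M^3)$ pairs of a part and a period, and each has $O(m/M^2)$ runs.

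For such a pair, let $N'$ count the points of the part that mark a window of the period. These numbers sum to at most $3mM^{1/4}$. By Lemma 1 and Hölder's inequality, the number of moves in question is
$$O\big(mM+(M^3)^{1/3}(mM^{1/4})^{2/3}(m/M^2)^{2/3}\big)=O(m^{4/3}M^{-1/6}).\qquad\square$$

### 3.2 Contraction and Deletion Method

Now we use the graph. Contraction and sparsification are standard tools for parametric spanning trees [1, 8], and we need versions for prescribed windows. The first follows Borůvka's algorithm.

**Lemma 4.** *Let a connected graph have $m$ edges, and let time be cut into $32^l$ windows, where $2^l\le m$. In each window, contract the edges that stay in the tree throughout it. On average, at most $2m(3/4)^l$ vertices remain.*

*Proof.* Arrange the windows as the leaves of a complete $32$-ary tree of time intervals. Each node has its own contracted graph, with loops deleted. We give the vertices of this graph masses, at least $2^i$ each at depth $i$. At the root the total mass is $2m$. On passing to a child at depth $i+1$, we add masses under contraction, and then raise every mass below $2^{i+1}$ to $2^{i+1}$.

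Suppose that at some time an edge $f$ at a vertex $u$ is the lightest in its parallel class. The *load* of $(u,f)$ at that time is the mass of $u$ plus the masses of all neighbors joined to $u$ by an edge lighter than $f$. Let $\Psi(Y)$ count the pairs $(u,f)$ that have load at most $Y$ at some time in the interval. Neither contraction nor raising masses increases $\Psi(Y)$. Let $\Psi_i(Y)$ and $\Phi_i$ be the averages of $\Psi(Y)$ and of the total mass at depth $i$.

Consider a cut between two children of a node at depth $i$, before any new contraction. Suppose $(u,f)$ has load at most $Y$ at a time before the cut and at a time after it. An edge lighter than $f$ at the cut is lighter at one of these two times. So at the cut the load is defined and is at most $2Y$. Each vertex has at most $2Y/2^i$ such pairs. Therefore
$$\Psi_{i+1}(Y)\le \Psi_i(Y)/32+2Y\Phi_i/4^i .$$

A vertex whose mass is raised has not been merged, and it is not the only vertex. Hence its lightest edge changes within the child interval. Each edge is the lightest at a vertex during at most one interval, so the parent has at most $\Psi(2^{i+1})$ such changes. Therefore
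$$\Phi_{i+1}\le\Phi_i+2^i\Psi_i(2^{i+1})/32 .$$

Since $\Psi_0(Y)\le 2m$, induction gives $\Phi_i\le2m(3/2)^i$ and $\Psi_i(Y)\le16mY(3/8)^i$ for $Y\ge1$. The average number of vertices at depth $l$ is at most $\Phi_l/2^l$. □

An edge is *used* in a window if it belongs to the minimum spanning forest at some time in it. A used edge is also used in every subgraph containing it.

**Lemma 5.** *Consider a graph with $n$ vertices and $m$ edges, and $w$ consecutive windows, where $n,m,w\le N$ and $N\ge2$. There are at most $(m+nw)2^{O(\log^{2/3}N)}$ pairs of an edge and a window in which it is used.*

*Proof.* We may assume that $N$ is large. Put $B=\lceil2^{\log^{1/3}N}\rceil$, $Y=\lceil2^{\log^{2/3}N}\rceil$ and $\rho=Y/(2\ln(2N+1))$. For $w\le B^l$ and $n\le\rho^d$ we prove the bound
$$7^lB^d(m+YnB^l)$$
by induction on $l$. The least admissible $l$ and $d$ then give the lemma. The cases $l=0$ and $d=0$ are trivial.

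Group the windows into at most $B$ periods of at most $B^{l-1}$ consecutive windows. In a period, an edge *dominates* $f$ if it is lighter than $f$ throughout. Call $f$ *deep* at its end $u$ if edges dominating $f$ join $u$ to at least $Y$ distinct neighbors. Random sampling gives a set of at most $n/\rho$ *hubs* that meets all these neighbor sets.

For every edge that is deep at both ends, slide both ends along dominating edges to hubs. This adds to its incidence vector over $\mathbb F_2$ only original vectors of lighter edges. Hence the span of each initial segment of the weight order is unchanged, and so is the forest throughout the period. We count separately in the subgraph of slid edges, whose vertices are hubs, and in the subgraph of the other edges used in the period.

To bound the latter subgraphs, fix a time without ties in each period. Let $f$ be used in a period but not deep at its end $u$. At the fixed time, one of three cases occurs.

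1. A parallel edge is lighter than $f$. It must tie with $f$ in this period, so it dominates $f$ in all earlier or in all later periods. Thus this is the first or the last period in which $f$ is used.
2. Lighter edges join $u$ to at least $3Y$ neighbors. Choose one such edge for each neighbor. At least $2Y$ of them tie with $f$ in this period, so $Y$ of them dominate $f$ in all earlier periods, or $Y$ of them do so in all later periods. Thus this is the first or the last period in which $f$ is not deep at $u$.
3. Neither case holds. For each $u$ and each period, this applies to at most $3Y$ edges.

So the latter subgraphs have at most $6m+3YBn$ edges in total. By induction they contribute at most $6\cdot7^{l-1}B^d(m+YnB^l)$. The graphs on hubs contribute at most $B\cdot7^{l-1}B^{d-1}(m+YnB^l)$. □

Call a class of token systems *intermittent* if every member with $m$ points, under every partition of time into $w\le m$ windows, has at most $m^{1+o(1)}w^{14/15}$ pairs of a point and a window in which it is active. The $o(1)$ term must depend only on $m$ and the class.

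**Lemma 6.** *The token systems of connected graphs form an intermittent class.*

*Proof.* Let $64^l\le w<64^{l+1}$, and group the windows into $32^l$ periods of $O(2^l)$ windows. Contract in each period as in Lemma 4. An active edge is used in the contracted graph. By Lemma 5, the number of active pairs is at most
$$m^{o(1)}32^l\big(m+m(3/4)^l2^l\big)\le m^{1+o(1)}48^l\le m^{1+o(1)}w^{14/15}.\qquad\square$$

Applying Dey's bound in each window does not help, because $w(mw^{-1/15})^{4/3}$ grows with $w$. We need another way to use intermittency.

## 4 The Proposed Bound

Suppose that an intermittent class has no bound of the form $O(m^{4/3-\varepsilon})$. Then it contains a sequence of systems with $m\to\infty$ and $m^{4/3-o(1)}$ moves. We derive a contradiction.

The plan is as follows. We first find a set of points that share a common set of windows. An entropy argument then shows that the times of their moves must fill an interval at almost all scales of a certain range. Intermittency makes these times too sparse for that.

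We write $X\lessapprox Y$ for $X\le m^{o(1)}Y$. The *density* of a subset of a finite set is its relative size. A subset is *dense* if its density is $\gtrapprox1$, and *negligible* if its density is at most $m^{-\gamma}$ for a constant $\gamma>0$.

Fix a sufficiently large integer constant $p$, and then an integer constant $P$ sufficiently large in terms of $p$. Put
$$j=p\lfloor10^{-7}(\log m)/p\rfloor,\quad j'=1000j,\quad k=2000j,\quad U=2^{25k}\le m^{0.005},\quad t=m^{1/3}.$$
We use three nested partitions of time.

- The *coarse* windows come from Lemma 3 with $M=2^{j/90}$.
- The *medium* windows arise by cutting each bounded coarse window into $2^{j_1}$ parts of equal length, where $j_1=\lceil31j/30\rceil$. We perturb the coarse cuts so that no cut is a tie time.
- The *fine* windows are the common refinement of the medium windows and those of Lemma 3 with $M=2^{8k}$.

There are $O(2^{16j/15})$ medium windows and at most $U$ fine windows. Let $\chi(e)$ count the medium windows in which $e$ is active. Intermittency gives
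$$\sum_e\chi(e)\lessapprox m2^{224j/225}.\tag{1}$$
Fix a time $\theta_W$ without ties in the interior of each fine window $W$.

### 4.1 A Set of Points with Common Windows

**Lemma 7.** *There are a set $D$ of $N\gtrapprox t$ points, a set $\mathcal W$ of at least $4^k$ fine windows, and a dense set $\Omega\subseteq D\times\mathcal W$ with the following properties.*

*(a) Let $(e,W)\in\Omega$. Then $e$ is active in $W$, it ties with at most $N2^{-k}$ points of $D$ in $W$, and $\chi(e)\le2^{j-j/300}$. The coarse window containing $W$ is bounded and contains at most $2^{-j/360}|\mathcal W|$ members of $\mathcal W$.*

*(b) Split $\mathcal W$ into $g$ groups, and for each group partition $D$ into boxes. Let $\Omega'\subseteq\Omega$ and $1\le\ell\le4^k$. Suppose that the box of each pair in $\Omega'$ has density at most $\xi$. Suppose also that every path in $D$ within a window $W\in\mathcal W$ makes at most $\ell$ visits to boxes during which it meets a point $e$ with $(e,W)\in\Omega'$. Then $\Omega'$ has density $\lessapprox(\xi g\ell^2)^{1/3}+m^{-0.3}$ in $D\times\mathcal W$.*

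Here a *visit* is a maximal subpath inside one box.

*Proof.* Take the parts of Lemma 2 with $u=U$. For each part and each fine window $W$, sort the part by weight at time $\theta_W$. For a power of two $s$, cut this order into consecutive *$s$-blocks* of $s$ points, the last one possibly smaller. Let $s_0$ be the least power of two that is at least $m/U^4$.

Define the *cells* as the common refinement of all $s_0$-blocks and the partition of Lemma 2 with $u=U^4$. A cell has at most $m/U^8$ points. The parts have $O(mU)$ runs, and the $s_0$-blocks of a part are separated by at most $U^3$ lines in total. By (F1), $O(mU^4)$ moves join different cells. We discard them.

Let $d(e,W)$ count all moves with end $e$ in $W$. *Anchor* each move in $W$ at an end with the smaller value of $d(\cdot,W)$. For some $d$, there are $\gtrapprox mt$ remaining moves whose anchors satisfy $d\le d(e,W)<2d$. We keep only these. Since there are at most $mU$ pairs $(e,W)$, we have $d\gtrapprox t/U$. Choose $\Lambda=m^{o(1)}$ so large that $mt/\Lambda$ is a vanishing fraction of the number of kept moves.

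Let $s$ be the least power of two that is at least $\Lambda dm/(tU^2)$. Then $s\ge s_0$. A point ties with more than $s$ points of its part in at most $t/(\Lambda d)$ windows. Discard the $O(mt/\Lambda)$ moves anchored at such pairs.

For an $s$-block $B$ of a window $W$, define three numbers:

- $K_B$ is the number of kept moves in $B$ during $W$;
- $N'_B$ is the number of points of $B$ with $d(e,W)\ge d$;
- $R_B$ is $|B|$ plus the number of visits to $B$ during $W$ that contain a kept move.

By (F1) and (F2), a run in a part contributes $O(1)$ such visits in each window it meets. Each window boundary cuts at most $m$ runs, so $\sum R_B=O(mU)$. Also, $\sum dN'_B=O(mt)$. Discard the blocks with $K_B<R_Bt/(\Lambda U)$ or $K_B<dN'_B/\Lambda$, which loses $O(mt/\Lambda)$ moves. For a surviving block, Lemma 1 gives
$$K_B^3\lessapprox N_B'^2R_B^2\lessapprox K_B^4U^2/(dt)^2 .$$
Hence $K_B\gtrapprox d^2t^2/U^2\gtrapprox ds\ge d|B|$. For a cell $D$, let $\mathcal W_D$ consist of the windows for which $D$ lies in a surviving block. We have shown that
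$$\sum_Dd\,|D|\,|\mathcal W_D|\lessapprox mt.\tag{2}$$

Next we apply Lemma 3 twice, with all points of a cell marking the same windows. With $M=2^{8k}$, we discard the moves in cells with $|\mathcal W_D|<4^k$. With $M=2^{j/90}$, we discard the moves of each cell $D$ in coarse windows that are unbounded or contain more than $2^{-j/360}|\mathcal W_D|$ members of $\mathcal W_D$. Still $\gtrapprox mt$ moves remain.

For a cell $D$, write $N=|D|$ and $\mathcal W=\mathcal W_D$. Let $K$ count its remaining moves, and let $R$ be $UN$ plus the number of its runs. The values of $R$ sum to $O(mU^4)$. By (1), (2) and averaging, some cell satisfies
$$K\gtrapprox tN+dN|\mathcal W|+Rt/U^4+t\,2^{-224j/225}\sum_{e\in D}\chi(e).\tag{3}$$
Fix this cell. Since $K\le N^2$, we have $N\gtrapprox t$. Since $N\le m/U^8$, we have
$$K^3\gtrapprox tN(Rt/U^4)^2\ge N^2R^2.$$
Conversely, Lemma 1 and (3) give $K^3\lessapprox N^2K^2U^8/t^2$, so $K\lessapprox tN$. Thus the average of $\chi$ on $D$ is $\lessapprox2^{224j/225}$.

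A pair $(e,W)$ anchors fewer than $2d$ remaining moves. So, by (3), the pairs that anchor at least $K/(2N|\mathcal W|)$ of them form a dense set. Remove the pairs that violate the bound on ties or on $\chi$ in (a). Both kinds are negligible, the former because a point has at most $2^k$ such windows. The result is $\Omega$, and (a) holds.

For (b), cut the runs in $D$ at the window boundaries. This gives at most $R$ paths, and hence at most $\ell R$ relevant visits. Let $v_B$ of them be visits to the box $B$. At most $2\ell R$ moves enter or leave these visits. By Lemma 1 and Hölder's inequality, the number of moves inside them is at most a constant times
$$\sum_{B:\,v_B>0}\big(|B|(|B|+v_B)\big)^{2/3}\le(\xi gN^2)^{1/3}(gN+\ell R)^{2/3}\lessapprox(\xi g\ell^2)^{1/3}K .$$
Moreover, $\ell R\lessapprox m^{-0.3}K$ by (3). A subset of $\Omega$ of density $\delta$ in $D\times\mathcal W$ anchors at least $\delta K/2$ moves, and (b) follows. □

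For $W\in\mathcal W$, sort $D$ by weight at time $\theta_W$. Cut this order into $2^k$ *$W$-strips* whose sizes differ by at most one.

**Lemma 8.** *There are $W_*\in\mathcal W$ and a dense set $\Omega_*\subseteq\Omega$ such that, for every $(e,W)\in\Omega_*$, the $W$-strip and the $W_*$-strip of $e$ meet in a set of density $\lessapprox4^{-k}$.*

*Proof.* Fix a large integer $r$, and put $\eta=2/(r-1)$ and $\xi_0=4^{-k}2^{3\eta k}$. By convexity, the tuples $(e,W_1,\dots,W_r)$ with all $(e,W_i)\in\Omega$ are dense in $D\times\mathcal W^r$. Let $Q_l$ be the intersection of the strips of $e$ for $W_1,\dots,W_l$.

If $Q_r$ has density above $\xi_0$, then $|Q_{l+1}|\ge2^{-\eta k}|Q_l|$ for some $l<r$. Fix $l$, the windows $W_1,\dots,W_l$, and a power of two $\xi\ge\xi_0$. Let $\Omega'$ consist of the pairs $(e,W_{l+1})\in\Omega$ for which this inequality holds and $Q_l$ has density in $(\xi/2,\xi]$.

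Use the sets $Q_l$ as boxes, with one group. By (F2) and Lemma 7(a), the relevant points of a path in $W_{l+1}$ lie in $O(1)$ strips of that window. Hence they lie in $O(2^{(\eta-1)k}/\xi)$ boxes. By (F1), the path visits each box $O(r)$ times. Lemma 7(b) bounds the density of $\Omega'$ by $\lessapprox2^{-\eta k/3}$. Summing over $l$ and $\xi$, we conclude that $Q_r$ has density at most $\xi_0$ for a dense set of our tuples.

Now fix $W_1,\dots,W_r$. Separate consecutive strips by lines, with one parallel family for each window and no three lines concurrent. Each set $Q_r$ is the part of $D$ in a face of this arrangement. There are $O(r2^k)$ unbounded faces, so those of density at most $\xi_0$ have a negligible union.

The leftmost vertex of a bounded face lies on lines from two families. It is also the leftmost vertex of the surrounding face formed by these two families alone. Assign the small face to this surrounding face. A surrounding face receives at most one small face, and each pair of families has at most $2^{-\eta k}/\xi_0$ faces of density above $2^{\eta k}\xi_0$. So the faces of density at most $\xi_0$ that are assigned to them also have a negligible union.

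Consequently there is a dense set of triples $(e,W,W')$ with $(e,W),(e,W')\in\Omega$ whose two strips meet in density at most $4^{-k}2^{4\eta k}$. Let $r$ grow sufficiently slowly with $m$, and fix $W'=W_*$ by averaging. □

Put $\theta_*=\theta_{W_*}$, $a_e=w_e(\theta_*)$ and $\sigma(\theta)=1/(\theta-\theta_*)$. Then
$$\sigma(\theta)w_e(\theta)=x_e+\sigma(\theta)a_e.\tag{4}$$
Group consecutive $W_*$-strips into $2^{j'}$ *columns* of $2^{k-j'}$ strips each. For a column $I$, let $|I|$ denote the length of the range of $a$ on it.

Split $\mathcal W$ into $2^j$ nearly equal *classes* of consecutive windows, numbered in time order. Discard the class of $W_*$, and keep only the classes on one side of it, so that $\Omega_*$ remains dense. For such a class $C$, let $\Sigma_C$ be the image under $\sigma$ of the smallest interval containing its windows. Let $r_C$ be the length of $\Sigma_C$.

**Lemma 9.** *In each kept class $C$ we can choose a window $W_C$ and a set $S_C\subseteq\{e:(e,W_C)\in\Omega_*\}$ so that the following holds, where $\sigma_C=\sigma(\theta_{W_C})$ and $b_C(e)=x_e+\sigma_Ca_e$. The pairs $(e,C)$ with $e\in S_C$ are dense in $D\times\{1,\dots,2^j\}$. Each $S_C$ is covered by $\lessapprox2^{j+2j'}$ boxes. Each box lies in a column $I$, and $b_C$ varies on it by at most $2r_C|I|$.*

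*Proof.* Let $\bar\sigma$ be an end of $\Sigma_C$. Partition each column $I$ into boxes by cutting the values of $x+\bar\sigma a$ into intervals of length $r_C|I|$.

By (4), a move at time $\theta$ satisfies $\Delta x+\sigma(\theta)\Delta a=0$. So along a path within a window of $C$, both $a$ and $x+\bar\sigma a$ are monotone, and the latter changes by at most $r_C|I|$ inside $I$. The path therefore makes at most $2^{j'+1}$ visits.

Apply Lemma 7(b) with $g=2^j$. For a suitable $\xi=m^{-o(1)}2^{-j-2j'}$, at least half of $\Omega_*$ lies in boxes of density above $\xi$. Each class has at most $1/\xi$ such boxes. In each class choose the window with the most remaining pairs. □

### 4.2 Counting Scales

Put $p_0=p-\lceil\sqrt p\rceil$. Consider a complete $2^p$-ary tree whose leaves are non-overlapping real intervals in their natural order. For a node $I$, let $|I|$ be the length of the smallest interval containing its leaves. Let $\mathrm{gap}(I)$ be the distance between its first and last children. A child $I'$ is *regular* if
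$$|I'|\le2^{-p_0-2}\,\mathrm{gap}(I).$$
At most $2+2^{p_0+2}\le2^p/(2p)$ children are irregular. On a root-to-leaf path $I_0,I_1,\dots$, the level $i$ is *regular* if $I_{i+1}$ is a regular child.

Build this tree on the $a$-ranges of the columns. Its depth is $q'=j'/p$. A point $e$ determines nodes $I_0,\dots,I_{q'}$ and integers $\alpha_i=\lfloor\log(1/|I_i|)\rfloor$. By Azuma's inequality, the points with more than $q'/p$ irregular levels are negligible.

By (4), the $W_C$-strips are intervals in the order of $b_C$. Represent each strip by its least value of $b_C$. Let $\nu$ be the counting measure on these $2^k$ values, and let $\beta(e)$ represent the strip of $e$. For an integer $h$, define
$$M_{e,C}(h)=k-\log\nu\big([\beta(e)-2^{-h},\beta(e)+2^{-h}]\big),$$
$$E_{e,C}=\{h\in\mathbb Z: M_{e,C}(h)-M_{e,C}(h-P)\ge P-2\sqrt P\}.$$
The function $M_{e,C}$ is nondecreasing and takes values in $[0,k]$. Informally, $E_{e,C}$ is the set of scales at which the strips near $e$ are evenly spread.

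Let $C,C'$ satisfy $\lambda=|\sigma_C-\sigma_{C'}|\ge r_C$, and put $\tau=\lfloor\log(1/\lambda)\rfloor$. A point $e\in S_C\cap S_{C'}$ is *bad for $(C,C')$* if more than $q'/p$ of its regular levels $i$ violate
$$\alpha_i+\tau+\{0,1,\dots,2p\}\subseteq E_{e,C}.\tag{5}$$

**Lemma 10.** *The following sets are negligible, uniformly in $C$ and $C'$:*

*(a) the points $e\in S_C$ such that $M_{e,C}(h)>j+j'+j/p$ for some $h$ with $2^{-h}\ge3r_C|I_{q'}|$;*

*(b) the points that are bad for $(C,C')$.*

*Proof.* By Lemma 8, the points of $S_C$ in one column and one $W_C$-strip have density $\lessapprox2^{-k-j'}$.

We first dispose of long strips. Let $\lambda\ge r_C$ and $|\sigma_C-\sigma_{C'}|\le\lambda$, allowing $C'=C$. On a box of $S_C$ in a column $I$, the function $b_{C'}$ varies by at most $3\lambda|I|$. So the box meets $O(1)$ strips of $W_{C'}$ on which $b_{C'}$ varies by more than $\lambda|I|$. The points of $S_C\cap S_{C'}$ in such *long* strips have density $\lessapprox2^{j+j'-k}$, which is negligible.

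(a) Put $X=2^{k-j-j'-j/p}$. The boxes that meet at most $X$ strips of $W_C$ contain a part of $S_C$ of density $\lessapprox2^{-j/p}$. Suppose that the box of $e$ meets more than $X$ strips, and that the strip of $e$ is not long for $\lambda=r_C$. Then at least $X$ representatives lie within $3r_C|I_{q'}|$ of $\beta(e)$. This proves (a).

(b) Suppose otherwise. Along a subsequence, some pair $(C,C')$ has a dense set $S$ of bad points. We may assume that no point of $S$ lies in a long strip of $W_C$ or $W_{C'}$. Replacing $a$ by $-a$ if necessary, we have $b_{C'}=b_C+\lambda a$.

Choose $e$ uniformly from $S$, and let $\beta,\beta'$ represent its strips for $C,C'$. By Lemma 8, the joint entropy of $\beta$ and the $W_*$-strip of $e$ is at least $2k-o(k)$. The chain rule gives
$$\sum_{i<q'}\big(p-H(I_{i+1}\mid I_i,\beta)\big)=o(k),$$
and the same holds for $\beta'$. Every term is nonnegative. Choose $i$ uniformly as well. By Pinsker's inequality, with probability $1-o(1)$ the node $I=I_i$ has the following property.

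> $(*)$ Every child of $I$ has positive probability. The distribution of $\beta$ given any child is within $o(1)$ in total variation of its distribution given $I$. The same holds for $\beta'$.

Fix such a node $I$ that has a regular child. Given that child, both strips of $e$ have length at most $2^{-p_0}\lambda\,\mathrm{gap}(I)$. By $(*)$, this holds with probability $1-o(1)$ given any child.

Let $a_0$ be the midpoint between the first and last children. Put $\rho=\lambda\,\mathrm{gap}(I)/4$ and $z=\beta'-\lambda a_0$. With conditional probability $1-o(1)$,
$$z<\beta-\rho\ \text{ in the first child},\qquad z>\beta+\rho\ \text{ in the last child},\tag{6}$$
and in both cases $|z-\beta|\le2\lambda|I|$.

Cut the real line into intervals of length $L=2^{P-2p-\alpha_i-\tau}$, with an independent uniform offset. For $y$ in such an interval $\Gamma$, put
$$\varphi(y)=\nu(\Gamma\cap(-\infty,y])/\nu(\Gamma),$$
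and put $\varphi(y)=0$ if $\nu(\Gamma)=0$. The probability of a cut within $2\lambda|I|$ of $\beta$ is $O(2^{2p-P})$, and $\varphi$ is nondecreasing between cuts.

By $(*)$, the means of $\varphi(z)$ in the first and last children differ by $o(1)$. Hence (6), together with $(*)$ for $\beta$, gives
$$\mathbb E\big[\varphi(\beta+\rho)-\varphi(\beta-\rho)\mid I\big]\le O(2^{2p-P})+o(1).$$
When no cut is near $\beta$, this difference is at least the ratio
$$\nu((\beta-\rho,\beta+\rho])\,/\,\nu([\beta-L,\beta+L]).$$
So the ratio also has mean $O(2^{2p-P})+o(1)$. By Markov's inequality, it exceeds $2^{\sqrt P-P}$ with probability $O(2^{2p-\sqrt P})+o(1)$.

If level $i$ is regular for $e$, then $2^{-\alpha_{i+1}-\tau}<\rho$. Thus, when the ratio is at most $2^{\sqrt P-P}$,
$$M_{e,C}(\alpha_{i+1}+\tau)-M_{e,C}(\alpha_i+\tau+2p-P)\ge P-\sqrt P.$$
By telescoping, all but $k/\sqrt P$ levels of each point satisfy
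$$M_{e,C}(\alpha_{i+1}+\tau)-M_{e,C}(\alpha_i+\tau)\le\sqrt P.$$
These two inequalities imply (5). The expected number of regular levels that violate (5) is therefore at most
$$k/\sqrt P+q'\big(O(2^{2p-\sqrt P})+o(1)\big).$$
Since $k=2pq'$, this is less than $q'/p$ for large $P$. But every point of $S$ is bad, a contradiction. □

The next lemma turns the geometry into a statement about integers. Intermittency is responsible for its last inequality.

**Lemma 11.** *Let $\zeta=10^{-4}$. For large $m$ there are finite sets $A,T,E\subseteq\mathbb Z$ such that*

*(a) $(1000-\zeta)j\le|A|\le1000j$, $|T|\ge(1-\zeta)j$ and $|E|\le(1001+\zeta)j$;*

*(b) $|(A+\tau)\setminus E|\le\zeta j$ for every $\tau\in T$;*

*(c) $T$ contains two consecutive integers, and $\max T-\min T\ge1.03j$.*

*Proof.* Let $m^{-\gamma}$ bound the densities in Lemma 10. Among the pairs $(e,C)$ with $e\in S_C$, discard those in which $e$ has more than $q'/p$ irregular levels, those described in Lemma 10(a), and those that violate
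$$\sum_{C':\ e\text{ is bad for }(C,C')}\frac1{|C-C'|}\le m^{-\gamma/2}.\tag{7}$$
The last kind is negligible by Markov's inequality, so a dense set of pairs remains. Hence some point $e$ remains paired with a set $\mathcal C$ of exactly $2^{pq}$ classes, where $pq=j-o(j)$.

Build the $2^p$-ary tree of depth $q$ on the intervals $\Sigma_C$, $C\in\mathcal C$. Choose $C\in\mathcal C$ uniformly, let $J_0,\dots,J_q$ be its path, and put $s_1=\lfloor q/p\rfloor+1$. With probability at least $1/2$, at most $q/p$ levels are irregular. With probability $1-o(1)$, for every $s$ the class numbers in $J_s$ span a range of at most $j^22^{j-ps}$. Both statements follow from Markov's inequality.

We claim that, with probability $1-o(1)$,
$$|J_{s_1}|\ge2^{j_1-2}|J_{q-s_1}|.\tag{8}$$
Let $Z$ and $V$ be the medium and coarse windows containing $W_C$. We use Lemma 7(a) for the first two of the following observations.

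1. The windows $W_{C'}$, $C'\in\mathcal C$, lie in at most $2^{j-j/300}$ medium windows, while depth $q-s_1$ has $2^{j-j/p-o(j)}$ nodes. Among the nodes with such a window in $Z$, all but the first and the last lie inside $\sigma(Z)$. So $J_{q-s_1}\subseteq\sigma(Z)$ with probability $1-o(1)$.
2. The window $V$ contains $O(2^{j-j/360})$ of the windows $W_{C'}$, while $J_{2s_1}$ has $2^{j-2j/p-o(j)}$ leaves. So with probability $1-o(1)$, the interval $\sigma(V)$ lies within the interval spanned by $J_{2s_1}$.
3. Call a node *distorted* if $|\sigma|$ varies on it by a factor greater than two. The length of a distorted node is within a factor two of its largest $|\sigma|$, and these maxima differ by factors of at least two for distinct nodes of the same depth. So at most $j_1+2$ distorted nodes at depth $2s_1$ below $J_{s_1}$ are longer than $2^{-j_1}|J_{s_1}|$. With probability $1-o(1)$, the node $J_{2s_1}$ is not among them.

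Assume these three events. If $J_{2s_1}$ is distorted, the third gives (8). Otherwise $|\sigma'|=\sigma^2$ varies on $V$ by a factor of at most four. Since $V$ is $2^{j_1}$ times as long as $Z$, the first two give (8). This proves the claim. Fix a class $C$ with all the properties above.

Let $s$ be a regular level. One of the two extreme children of $J_s$ is at distance at least $\mathrm{gap}(J_s)/2\ge r_C$ from $\sigma_C$. If $e$ were bad for $(C,C')$ for all $C'$ in that child, then the sum in (7) would be at least
$$2^{p(q-s-1)}/(j^22^{j-ps})\gtrapprox1.$$
So the child contains a class $C'$ for which $e$ is not bad. Its distance $\lambda_s=|\sigma_C-\sigma_{C'}|$ satisfies
$$2^{p_0+1}|J_{s+1}|\le\lambda_s\le|J_s|.\tag{9}$$
Put $\tau_s=\lfloor\log(1/\lambda_s)\rfloor$. Taking unions over the regular levels of the respective trees, define
$$A=\bigcup_i\{\alpha_i,\dots,\alpha_i+p_0-1\},\qquad T=\bigcup_s\{\tau_s,\dots,\tau_s+p_0-1\},$$
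$$E=\{h\in E_{e,C}:2^{-h}\ge3r_C|I_{q'}|\}.$$

Both unions are disjoint, by regularity and (9). Thus $(1-1/p)p_0q'\le|A|\le j'$ and $|T|\ge(1-1/p)p_0q$. Summing $M_{e,C}(h)-M_{e,C}(h-P)$ over all $h$ with $2^{-h}\ge3r_C|I_{q'}|$ gives
$$(P-2\sqrt P)|E|\le P(j+j'+j/p).$$
This proves (a) for large $p$ and $P$.

Every $h\in A$ has $2^{-h}\ge4|I_{q'}|$, and every $\tau\in T$ has $2^{-\tau}\ge r_C$. Hence (5) gives $|(A+\tau)\setminus E|\le p_0q'/p$, which proves (b).

Finally, there is a regular level below $s_1$, and another one that is at least $q-s_1$. By (8) and (9), $\max T-\min T\ge j_1-3\ge1.03j$. This proves (c). □

**Lemma 12.** *For large $j$, no sets of integers satisfy the conditions of Lemma 11.*

*Proof.* The function $\|x\|=|(A+x)\setminus A|$ is subadditive. For $\tau,\tau'\in T$,
$$\|\tau-\tau'\|=|(A+\tau)\cup(A+\tau')|-|A|\le(1+4\zeta)j.$$
Put $B=T-T$ and $F=B+B$. Then $\|x\|\le s:=2.0008j$ for all $x\in F$.

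We use Freiman's $3k-4$ theorem (see [11, Chapter 1]). It states that a finite set $B$ of at least three integers, whose differences have greatest common divisor one, satisfies
$$|B+B|\ge\min\{\max B-\min B+|B|,\ 3|B|-3\}.$$
Here $|B|\ge2|T|-1$ and $\max B-\min B\ge2.06j$, so $|F|\ge4.05j+1$. The $l$-fold sumsets $lF$ are nested, and $|lF|\ge l(|F|-1)\ge4.05\,lj$.

Since $|A|\ge499s$, every $x\in lF$ has $|A\cap(A+x)|\ge(499-l)s$. Therefore
$$|A|^2=\sum_x|A\cap(A+x)|\ge s\sum_{l=1}^{498}|lF|\ge8.1\cdot124251\,j^2>(1000j)^2,$$
which contradicts $|A|\le1000j$. □

Lemmas 11 and 12 refute the assumption made at the start of this section. Together with Lemma 6, we obtain the following theorem.

**Theorem 13.** *For every intermittent class there is $\varepsilon_0>0$ such that its token systems on $m$ points have $O(m^{4/3-\varepsilon_0})$ moves. In particular, there is an absolute constant $\varepsilon_0>0$ such that the minimum spanning tree of a connected graph with $m$ edges and linear weights in general position changes $O(m^{4/3-\varepsilon_0})$ times.*

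## 5 Generalization

Theorem 13 improves on Dey's bound only when $m$ is close to $n$. Lemma 5 removes this restriction.

**Theorem 14.** *There is an absolute constant $\varepsilon>0$ such that BC-MCST on a connected simple graph with $n$ vertices and $m\ge1$ edges has $O(mn^{1/3-\varepsilon})$ extreme points. If the costs are in general position, the same bound holds for the number of trees that minimize some convex combination of $c_1$ and $c_2$.*

*Proof.* By Section 2 it suffices to count moves. Let $w=\lceil m/n\rceil$. Since $m\le n^2$, Lemma 5 gives an integer $X=n^{1+o(1)}$, with $X\ge n$, such that any $w$ consecutive windows use fewer than $X$ edges on average.

Sweep the time axis, and close the current window as soon as $X$ edges have been used in it. A move adds at most one used edge, so every window except the last uses exactly $X$ edges. Hence there are at most $w$ windows.

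Deleting the edges not used in a window does not affect the tree during that window. By Theorem 13, the total number of moves is $O(wX^{4/3-\varepsilon_0})=mn^{1/3-\varepsilon_0+o(1)}$. We take $\varepsilon=\varepsilon_0/2$. □

Section 4 uses graphs only through intermittency, so it also applies to other classes of matroids. Consider a uniform matroid of rank $r$. An active point must reach rank $r$ or $r+1$. Thus a window with $x$ active points contains $\Omega(x^2)$ ties, and $w$ windows have $O(m\sqrt w)$ active pairs in total. Theorem 13 therefore also yields a power saving for halving lines. In view of [14], we claim no priority for this consequence.

## 6 Concluding Remark

The algorithm of Okamoto & Uno treats spanning trees and general matroids alike. Theorem 14 and Eppstein's examples [6] show that the worst-case output sizes nevertheless differ by a polynomial factor.

The correct exponent for spanning trees remains open. Our proof supplies no numerical value of $\varepsilon$, and a quantitative version of the same argument would probably give a very small one.

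Another question concerns other minor-closed classes. Lemmas 4 and 5 rely on vertices and on sliding edges. We do not know whether regular matroids form an intermittent class. If they do, Theorem 13 applies to them unchanged.

## References

1. P.K. Agarwal, D. Eppstein, L.J. Guibas and M.R. Henzinger, Parametric and kinetic minimum spanning trees. Proc. 39th FOCS (1998) 596–605.
2. M. Ajtai, V. Chvátal, M.M. Newborn and E. Szemerédi, Crossing-free subgraphs. Annals of Discrete Mathematics **12** (1982) 9–12.
3. O. Bachtler, F. Fritz and S. Ruzika, An adjacency-based algorithm for computing all extreme-supported non-dominated points of a bi-objective combinatorial optimisation problem. arXiv:2601.19615 (2026).
4. J. Bourgain, On the Erdős–Volkmann and Katz–Tao ring conjectures. Geometric and Functional Analysis **13** (2003) 334–365.
5. T.K. Dey, Improved bounds for planar $k$-sets and related problems. Discrete & Computational Geometry **19** (1998) 373–382.
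6. D. Eppstein, Geometric lower bounds for parametric matroid optimization. Discrete & Computational Geometry **20** (1998) 463–476.
7. D. Eppstein, A stronger lower bound on parametric minimum spanning trees. arXiv:2105.05371 (2021).
8. D. Fernández-Baca, G. Slutzki and D. Eppstein, Using sparsification for parametric minimum spanning tree problems. Nordic Journal of Computing **3** (1996) 352–366.
9. D. Gusfield, Bounds for the parametric minimum spanning tree problem. Congressus Numerantium **26** (1980) 173–181.
10. M. Hochman, On self-similar sets with overlaps and inverse theorems for entropy. Annals of Mathematics **180** (2014) 773–822.
11. M.B. Nathanson, Additive Number Theory: Inverse Problems and the Geometry of Sumsets. Springer, New York, 1996.
12. L. Nemesch, S. Ruzika, C. Thielen and A. Wittmann, A survey of exact and approximation algorithms for linear-parametric optimization problems. arXiv:2501.11544 (2025).
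13. Y. Okamoto and T. Uno, A polynomial-time-delay and polynomial-space algorithm for enumeration problems in multi-criteria optimization. Proc. 18th ISAAC (2007).
14. OpenAI, A power saving for planar halving lines. Preprint (2026). Cited from memory.
15. J. Pach, F. Shahrokhi and M. Szegedy, Applications of the crossing number. Algorithmica **16** (1996) 111–117.
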